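# Safety-Critical Adaptive Control without Projection: Safety, Exact Growth Rates, and the Leakage Needed for Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-weighted model reference adaptive control keeps the tracking error within a prescribed bound. Its guarantees for time-varying weights rely on a projection, which requires their magnitude, and on a bound on their rate. This paper studies the same update law with both requirements removed. For matched uncertainty with a Lipschitz regressor, the law is safe for every bounded measurable weight, provided that the performance bound shrinks uniformly more slowly than the nominal error decays. The control signal can nevertheless grow exponentially. We find the exact worst-case exponent for single-input systems with linear nominal error dynamics, a constant bound, and a smooth nonvanishing regressor that is constant along the input direction and whose norm has a time average. The exponent depends on neither the barrier nor the adaptation rate. As a consequence, a monotone leakage coefficient ensures boundedness for all uncertainty magnitudes if and only if it is unbounded, so no σ-modification does. At the limiting shrink rate, the reciprocal-barrier law without leakage is safe for all $\alpha$-Hölder weights if and only if $\alpha\ge1/2$.

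## I. Introduction

An adaptive controller can enforce a bound on the tracking error by letting its adaptation rate diverge as the error approaches that bound. Set-theoretic model reference adaptive control [2], [3] is built on this idea, and Arabi, Garg and Panagou [1] extend it to nonlinear plants and reference models. Their stated aim is a guarantee that needs no prior bounds on the magnitude or rate of the uncertainty. However, their update law projects the estimate onto a box that must contain the true weights, and their analysis differentiates those weights. It is natural to ask what the controller does when no such box is known and no rate bound exists.

Related results do not answer this question. The barrier-weighted law in [4] treats constant parameters with a known bound. The high-gain law in [5] attenuates time-varying disturbances but needs a projection radius. Congelation of variables [6], [7] handles arbitrarily fast parameters by adding nonlinear damping to the control. Funnel control [8] enforces error bounds without knowing the uncertainty magnitude, using a singular gain in the feedback itself. In [1]–[3], by contrast, the barrier acts only through the estimate. Without a barrier, the classical substitute for projection is the σ-modification [9], which gives boundedness under bounded disturbances of any size for any positive leakage coefficient.

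Our contribution has three parts.

1. When the performance bound shrinks uniformly more slowly than the limit allowed in [1], safety needs neither projection nor a rate bound (Theorem 1). This covers all constant bounds.
2. A safe closed loop can be exponentially unstable. For a class of single-input systems of any order, we compute the worst-case exponent (Theorem 2). A σ-modification only subtracts its coefficient from this exponent. This leads to an exact description of the monotone leakage terms that work for unknown magnitudes (Corollary 1).
3. At the limiting shrink rate, the same instability can drive the state to the boundary of the safe set in finite time. For power barriers without leakage, we find the exact regularity of the weights that prevents this (Theorem 3).

The instability is a form of Fermi acceleration, in which a particle gains energy by bouncing between moving walls [10]. Our proofs compare the estimate with a signal other than the true weight, an idea used with constant comparison values in [6] and in high-gain adaptive stabilization. Smoothing a Hölder coefficient at an energy-dependent scale follows the approximate energy method of [11].

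## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For the positive diagonal matrix $\Lambda$ below, set $\langle A,B\rangle\triangleq\operatorname{tr}(A\Lambda B^{\mathrm T})$ and $|A|^2\triangleq\langle A,A\rangle$. The letters $c$ and $C$ denote positive constants that may change from line to line. Differential relations hold almost everywhere.

**Definition 1.** A *barrier gain* is a locally Lipschitz, nonincreasing function $\phi:(0,1]\to(0,\infty)$ with $\int_0^1\phi=\infty$. Its barrier is $\Phi(r)\triangleq1+\int_r^1\phi$. A *leakage coefficient* is a locally Lipschitz, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$. We write $\kappa\triangleq\sup\ell\in[0,\infty]$.

By monotonicity, for all $r,r_0\in(0,1]$,
$$\Phi(r)\le\Phi(r_0)+r_0\phi(r),\qquad r\phi(r)\le\phi(r_0)+r_0\phi(r).\tag{1}$$
In particular, $\Phi\le1+\phi$.

For a bounded signal $W$, let $W_\tau(t)\triangleq\tau^{-1}\int_t^{t+\tau}W$. If $W$ is $\alpha$-Hölder, then
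$$|W-W_\tau|\le C\tau^\alpha,\qquad|\dot W_\tau|\le C\tau^{\alpha-1}.\tag{2}$$
The case $\alpha=0$ means bounded and measurable.

## III. Problem Formulation

Following [1], consider the plant
$$\dot x=F(x)+D\Lambda u+DW_{\mathrm p}^{\mathrm T}(t)\sigma_{\mathrm p}(x),$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the positive diagonal matrix $\Lambda$ and the weight $W_{\mathrm p}$ are unknown. Let $x_{\mathrm r}$ be a reference trajectory and $u_{\mathrm n}$ a nominal control. The error $e\triangleq x-x_{\mathrm r}$ obeys
$$\dot e=g(t,e)+D\Lambda\big(u+W^{\mathrm T}(t)\sigma(t,e)\big),\tag{3}$$
with $g=F-\dot x_{\mathrm r}+Du_{\mathrm n}$, $\sigma=[\sigma_{\mathrm p}^{\mathrm T},u_{\mathrm n}^{\mathrm T}]^{\mathrm T}$ and $W=[\Lambda^{-1}W_{\mathrm p}^{\mathrm T},-\Lambda^{-1}]^{\mathrm T}$. If $\Lambda=I$ is known, applying $u_{\mathrm n}+u$ instead gives (3) with $\sigma=\sigma_{\mathrm p}$. We work with the general form (3).

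The goal is $\|e(t)\|<\epsilon(t)$, where $\epsilon(t)>0$ is at most the distance from $x_{\mathrm r}(t)$ to the complement of the safe set $S_s$.

**Assumption 1.** The weight $W$ is bounded and measurable. The functions $\sigma$ and $\epsilon$ are locally Lipschitz. The field $g$ is measurable in $t$, and on bounded sets it is bounded and Lipschitz in $e$.

**Assumption 2.** There are constants $k_1,\lambda>0$ and $\mu\ge0$, and a function $V(e)\ge k_1\|e\|^2$ with locally Lipschitz gradient, such that
$$\nabla V^{\mathrm T}g\le-\lambda V\quad\text{for }\|e\|<\epsilon(t),\qquad 2\dot\epsilon/\epsilon\ge\mu-\lambda.$$

The inequalities in [1, Assumptions 3 and 4] give these with $\mu=0$. A constant bound gives $\mu=\lambda$. We call the data *uniform* if $\epsilon$, $1/\epsilon$ and $\dot\epsilon$ are bounded and, on $\{(t,e):\|e\|\le\epsilon(t)\}$, $g$ is bounded and $\sigma$ is bounded and Lipschitz.

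Define
$$r\triangleq1-\frac{V(e)}{k_1\epsilon^2},\qquad y\triangleq\frac{D^{\mathrm T}\nabla V(e)}{k_1\epsilon^2},\qquad\xi\triangleq\sigma y^{\mathrm T}.$$
The controller is
$$u=-\hat W^{\mathrm T}\sigma,\qquad\dot{\hat W}=\phi(r)\,\xi-\ell(\|\hat W\|)\,\hat W.\tag{4}$$

**Remark 1.** For $\phi(r)=\gamma r^{-2}$ and $\ell\equiv0$, (4) is the controller of [1] with adaptation rate $\gamma$ and with the projection deleted. The gain $\gamma r^{-1}$ gives the logarithmic barrier. A constant $\ell$ is the σ-modification, and the continuous switching σ-modification is another bounded choice of $\ell$.

We consider maximal solutions in the region $r>0$, where $\|e\|<\epsilon$. The closed loop is *safe* if all of them exist on $[0,\infty)$. Set
$$E\triangleq\Phi(r)+\tfrac12|\hat W|^2,\qquad\rho\triangleq1+\|\hat W\|.$$
A solution can end at a finite time only if $E$ is unbounded. Moreover, (3) and Assumptions 1 and 2 give
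$$\dot r\ge\mu(1-r)+\langle\hat W-W,\xi\rangle,\qquad|\xi|\le C,\qquad|\dot\xi|\le C\rho.\tag{5}$$
The last two bounds hold on bounded time intervals, and for all time if the data are uniform.

## IV. Adaptive Control without Projection

### A. Safety

The energy function in [1] measures the distance from $\hat W$ to $W$. We replace $W$ by a free comparison signal, used only in the analysis.

**Lemma 1.** *Let $Z(t)$ be locally Lipschitz with $|Z|\le z_0$, and let $\Psi\triangleq\Phi(r)+\frac12|\hat W-Z|^2$. Then $|\Psi-E|\le C\rho$ and*
$$\dot\Psi\le\phi(r)\big[\langle W-Z,\xi\rangle-\mu(1-r)\big]-\tfrac12\ell|\hat W|^2+C\big(1+\rho|\dot Z|\big),\tag{6}$$
*where $C$ depends only on $z_0$, $\Lambda$ and $\ell$.*

*Proof.* The first bound follows by expanding the square. By (4) and (5), the terms of $\dot\Psi$ containing $\phi$ sum to at most the first term of (6). The leakage contributes at most
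$$-\tfrac12\ell|\hat W|^2+\ell|\hat W|\big(z_0-\tfrac12|\hat W|\big),$$
and the last product is bounded above. The remaining term is $-\langle\hat W-Z,\dot Z\rangle$. ∎

**Theorem 1.** *Consider (3) and (4) under Assumptions 1 and 2 with $\mu>0$.*

*(a) The closed loop is safe for every barrier gain and every leakage coefficient, including $\ell\equiv0$.*

*(b) If the data are uniform, then $E$ grows at most exponentially. In each of the following cases $E$ is bounded, so that $u$ is bounded and $\inf r>0$:*

- *(i) $\kappa=\infty$;*
- *(ii) $\kappa>0$ and $W$ is uniformly continuous;*
- *(iii) $\kappa>0$ and $y=Z_0^{\mathrm T}\sigma$ for a constant matrix $Z_0$.*

*Proof.* Suppose that $\langle W-Z,\xi\rangle\le\mu/4$. The bracket in (6) is then at most $-\mu/4$ for $r\le1/2$, while $\phi$ is bounded for $r\ge1/2$. Since $\Phi\le1+\phi$,
$$\dot\Psi\le-\tfrac\mu4\Phi-\tfrac12\ell|\hat W|^2+C\big(1+\rho|\dot Z|\big).\tag{7}$$

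Take $Z=k\xi$ with a constant $k>\sup|W|^2/\mu$. Then $\langle W-Z,\xi\rangle\le|W|^2/(4k)\le\mu/4$, and $|\dot Z|\le C\rho$ by (5). As $\rho^2\le C\Psi$, (7) gives $\dot\Psi\le C\Psi$ on bounded time intervals. This proves (a). For uniform data the constant does not depend on the interval, which gives the exponential bound.

In case (i), the leakage term dominates $C\rho^2$ for large $\hat W$, so $\dot\Psi\le-c\Psi+C$.

In case (ii), take $Z=W_\tau$ with $\tau$ small. In case (iii), take $Z=kZ_0$ with $k$ large, and note that $\langle W-Z,\xi\rangle\le C\|y\|-ky^{\mathrm T}\Lambda y$. In both cases (7) holds with $\dot Z$ bounded, so $\kappa>0$ again yields $\dot\Psi\le-c\Psi+C$. ∎

### B. The exact growth exponent

Exponential growth does occur, and its rate can be computed in the following setting.

**Assumption 3.**

- There is one input, $\Lambda=1$ and $D\ne0$.
- The nominal dynamics are $g=Ae$, and $V=e^{\mathrm T}Pe$, where $P>0$ and $R\triangleq-(A^{\mathrm T}P+PA)>0$.
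- The bound $\bar\epsilon\triangleq\sqrt{k_1}\,\epsilon$ is constant.
- The regressor satisfies $\sigma(t,e+sD)=\sigma(t,e)$ for all real $s$. On $\{t\ge0,\ V\le\bar\epsilon^2\}$ it is $C^2$, bounded together with its first two derivatives, and bounded away from zero in norm.
- The averages $T^{-1}\int_t^{t+T}\|\sigma(s,0)\|\,ds$ converge to a number $\bar\sigma$ as $T\to\infty$, uniformly in $t$.

Examples of such regressors are a constant bias, a sine–cosine pair, and smooth nonvanishing functions of position in a force-actuated system with a smooth periodic reference. Assumption 3 implies Assumption 2 with $\mu>0$, so the closed loop is safe by Theorem 1.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $\kappa<\infty$. For $w\ge0$, define*
$$\chi\triangleq\frac{w\,\bar\sigma\sqrt{D^{\mathrm T}PD}}{\bar\epsilon}-\frac{D^{\mathrm T}RD}{2D^{\mathrm T}PD}-\kappa.\tag{8}$$
*The following hold for every barrier gain.*

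*(a) If $\|W\|\le w$, every solution satisfies $\limsup_{t\to\infty}t^{-1}\log(1+\|\hat W\|)\le\max\{\chi,0\}$.*

*(b) If $\chi<0$ and $\kappa>0$, then for each initial state, $E$ is bounded uniformly over all weights with $\|W\|\le w$.*

*(c) If $\chi>0$, there are a locally Lipschitz weight with $\|W\|\le w$ and a solution with $e(0)=0$ such that $\limsup_{t\to\infty}t^{-1}\log|u|=\chi$.*

*Proof.* **Step 1: coordinates.** Write $e/\bar\epsilon=(\eta,z)\in\mathbb R\times\mathbb R^{n-1}$ in a $P$-orthonormal basis whose first vector is a positive multiple of $D$. Then $r=1-\eta^2-\|z\|^2$. Define
$$a\triangleq\frac{D^{\mathrm T}RD}{2D^{\mathrm T}PD},\qquad b\triangleq\frac{\|\sigma\|\sqrt{D^{\mathrm T}PD}}{\bar\epsilon},\qquad v\triangleq\frac{\sigma}{\|\sigma\|}.$$
Both $b$ and $v$ depend only on $(t,z)$. Put $b_0(t)\triangleq b(t,0)$, so that $wb_0-a-\kappa$ has uniform time average $\chi$.

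Split the estimate as $\hat W=\theta v+N$ with $v^{\mathrm T}N=0$. With $A_{ij}$ the blocks of $A$ in this basis,
$$\begin{aligned}
\dot\eta&=-a\eta+A_{12}z+b\,(v^{\mathrm T}W-\theta),&\dot z&=A_{21}\eta+A_{22}z,\\
\dot\theta&=2\phi b\eta-\ell\theta+N^{\mathrm T}\dot v,&\dot N&=-\ell N-(N^{\mathrm T}\dot v)v-\theta\dot v.
\end{aligned}$$
Thus $\dot z$, $\dot b$ and $\dot v$ are bounded, $\dot\eta=-b\theta+O(1)$, and $\dot N=O(\rho)$.

Choose $\nu>0$ with $R\ge2\nu P$, and let $q\triangleq e^{\mathrm T}Re/\bar\epsilon^2$. Then
$$q\ge2\nu(1-r),\qquad|q-2a\eta^2|\le C\|z\|,\qquad z^{\mathrm T}A_{22}z\le-\nu\|z\|^2.$$
Since $\dot r=q+2b\eta(\theta-v^{\mathrm T}W)$, the energy $H\triangleq\Phi(r)+\theta^2/2$ satisfies
$$\dot H=\phi\,(2b\eta\,v^{\mathrm T}W-q)-\ell\theta^2+\theta N^{\mathrm T}\dot v.\tag{9}$$

**Step 2: corrected energies.** Let
$$Q\triangleq b^{-1}\big[\eta\,(\partial_tv+\partial_zv\,A_{22}z)+\tfrac12\eta^2\,\partial_zv\,A_{21}\big].$$
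Then $\partial_\eta Q=\dot v/b$, so $\dot Q=-\theta\dot v+O(1)$ and $\frac{d}{dt}(N^{\mathrm T}Q)=-\theta N^{\mathrm T}\dot v+O(\rho)$. Hence
$$\tfrac{d}{dt}\big(\tfrac12\|N\|^2-N^{\mathrm T}Q\big)=-\ell\|N\|^2+O(\rho).\tag{10}$$
We also have
$$\tfrac{d}{dt}(\eta\theta/b)=2\phi\eta^2-\theta^2+O(\rho).\tag{11}$$
For a bounded Lipschitz function $k(t,z)$, let $J\triangleq H+N^{\mathrm T}Q-k\eta\theta/b$. Then $J=H+O(\rho)$, and (9) and (11) give
$$\dot J=f\phi+(k-\ell)\theta^2+O(\rho),\qquad f\triangleq2b\eta\,v^{\mathrm T}W-q-2k\eta^2.$$

**Step 3: estimates at high energy.** Work in the region $H\ge K\rho$, where in particular $H\ge K$. Write $o(1)$ for quantities that tend to zero as $K\to\infty$, uniformly in this region and in $\|W\|\le w$. Write $\Delta$ for any term of size $o(1)(1+\phi/H)$.

By (1), both $\Phi/H$ and $r\phi/H$ are of type $\Delta$. Hence $\theta^2/H=2+\Delta$. Also $(\kappa-\ell)\theta^2/H=o(1)$, because $\ell(\|\hat W\|)\ge\ell(|\theta|)$. Therefore
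$$\tfrac{d}{dt}\log J=f\phi/H+2(k-\kappa)+\Delta.\tag{12}$$

Next let $S\triangleq r\theta/(4bH)=o(1)$. We have $\dot r\theta=2b\eta\theta^2+O(\rho)$ and $r\dot\theta=O(r\phi+\rho)$, and (9) gives $\theta\dot H/H^2=\Delta$. It follows that $\dot S=\eta+\Delta$. The vector $\zeta\triangleq z-A_{21}S=z+o(1)$ thus obeys $\dot\zeta=A_{22}\zeta+\Delta$, so
$$\tfrac{d}{dt}\|\zeta\|\le-\nu\|z\|+\Delta.\tag{13}$$

**Step 4: upper bound.** Fix $\delta>0$ and take $k=wb_0-a+\delta+M\|z\|$. Then
$$f\le\big[2wb|\eta|-2wb_0\eta^2+2a\eta^2-q\big]-2(\delta+M\|z\|)\eta^2.$$
On the sphere $r=0$, the bracket is at most $\min\{C\|z\|,\ C|\eta|-2\nu\}$. Use the second bound for small $|\eta|$ and the first otherwise. For $M$ large, the right-hand side is then at most some $-\delta_1<0$ on the sphere. By Lipschitz continuity, $f\le-\delta_1+Cr$ in the whole ball.

For $K$ large, (12) and (13) now give
$$\tfrac{d}{dt}\Big(\log J+\tfrac{2M}{\nu}\|\zeta\|\Big)\le2(wb_0-a-\kappa)+3\delta.$$
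The function in parentheses is $\log H+O(1)$. Integrate from the last time at which $H\le K\rho$, or from $0$ if there is none. This yields
$$H(t)\le C\max_{t_0\le t}\rho(t_0)\exp\big(2(\chi+2\delta)(t-t_0)\big),\tag{14}$$
where $C$ may depend on the initial state.

For (a), put $\beta=\max\{\chi,0\}+2\delta$ and $B=\max_{[0,T]}\rho(t)\exp(-\beta t)$. By (10) and (14), $H+\|N\|^2\le CB\exp(2\beta t)$ on $[0,T]$. Since $\rho^2\le C(H+\|N\|^2)$, we get $B^2\le CB$, with $C$ independent of $T$. As $\delta$ is arbitrary, (a) follows.

For (b), choose $\delta$ with $\chi+2\delta<0$ and put $B=\max_{[0,T]}\rho$. Then $H\le CB$ by (14). Since $\ell\|N\|^2\ge\frac\kappa2\|N\|^2-C$, (10) gives $\|N\|^2\le CB$. Again $B^2\le CB$, which proves (b).

**Step 5: lower bound.** Let $\chi>0$, and choose $\delta>0$ with $\beta\triangleq\chi-2\delta>0$. Generate the weight by the rule
$$W=w\,\eta\,v,$$
starting from $e(0)=0$, $N(0)=0$ and a large $\theta(0)$. This defines a locally Lipschitz signal with $\|W\|\le w$. The solution is global by Theorem 1.

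Take $k=wb_0-a-\delta-M\|z\|$. If $\|z\|\le1/2$, then $\eta^2\ge3/4-r$, and for $M$ large
$$f\ge-C\|z\|+2(\delta+M\|z\|)\eta^2\ge\delta-Cr.$$
Let $\mathcal R\triangleq\{H\ge K\rho,\ \|z\|\le1/2\}$. For $K$ large, (12) and (13) give, in $\mathcal R$,
$$\tfrac{d}{dt}\Big(\log J-\tfrac{2M}{\nu}\|\zeta\|\Big)\ge2(wb_0-a-\kappa)-3\delta.$$
Hence, while the solution stays in $\mathcal R$,
$$H(t)\ge cH(t_0)\exp\big(2\beta(t-t_0)\big)\qquad(t_0\le t),\tag{15}$$
with $c$ independent of $\theta(0)$. We show that it never leaves.

First, (10), (15) and $\rho\le H$ give $\|N(t)\|^2\le CH(t)+C\int_0^tH\le CH(t)$. Thus $\rho\le C\sqrt H$. Since $H\ge cH(0)$, a large $\theta(0)$ ensures $H\ge2K\rho$.

Second, let $Y\triangleq\eta\theta/(bH)=o(1)$. By (11), for $K$ large,
$$\dot Y=2\eta^2\phi/H-2+\Delta\ge\phi/H-3\quad\text{in }\mathcal R.\tag{16}$$
Bound the error term in (13) by $\varepsilon_K(1+\phi/H)$, where $\varepsilon_K\to0$. Then
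$$\tfrac{d}{dt}\big(\|\zeta\|-\varepsilon_KY\big)\le-\nu\|z\|+4\varepsilon_K.$$
The function in parentheses is $\|z\|+o(1)$, and $z(0)=0$. So $\|z\|\le1/4$ for $K$ large.

Choosing first $K$ and then $\theta(0)$, we conclude that the solution remains in $\mathcal R$ and that $H/\rho\to\infty$. The derivation of (15) therefore applies at late times with any smaller $\delta$, and $\liminf t^{-1}\log H\ge2\chi$.

Finally, (16) bounds $\int_t^{t+1}\phi/H$, so $\int_t^{t+1}\Phi/H\to0$ by (1). Every late unit interval thus contains a time at which $\theta^2\ge H$. Since $|u|=\|\sigma\||\theta|$, this and (a) prove (c). ∎

**Corollary 1.** *Fix any barrier gain and any leakage coefficient $\ell$. The control signal is bounded for all solutions of all systems satisfying Assumptions 1 and 2 with $\mu>0$ and uniform data if and only if $\ell$ is unbounded.*

*Proof.* Sufficiency is Theorem 1(b)(i). For necessity, take $\dot e=-e+u+W$ with $V=e^2$ and $k_1=\epsilon=1$. If $\kappa<\infty$, then $\chi=w-1-\kappa$ is positive for large $w$, and Theorem 2(c) applies. ∎

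**Remark 2.** This scalar system displays the mechanism. With $\ell\equiv\kappa$ and $W=we$, it becomes
$$\ddot e-\chi\dot e+\big[2\phi(1-e^2)-\kappa(w-1)\big]e=0.$$
For $\chi>0$ this is an oscillator with negative damping. The barrier confines $e$, so the destabilizing signal $we$ remains a bounded disturbance however large the energy becomes.

**Remark 3.** Freezing the weight in Theorem 2(c) after a finite time gives a weight with bounded rate, as required in [1]. So for $\chi>0$, even within that class, no bound on $u$ can be independent of the rate. For $\chi<0$ and $\kappa>0$, Theorem 2(b) provides such a bound.

### C. The limiting shrink rate

The assumptions of [1] also allow $\mu=0$. In that case the acceleration can destroy safety itself.

**Theorem 3.** *Let $\phi(r)=\gamma r^{-p}$ with $\gamma>0$ and $p\ge1$, let $\ell\equiv0$, and let $\alpha\in[0,1]$. The closed loop is safe for all systems satisfying Assumptions 1 and 2 with $\mu=0$ and all bounded $\alpha$-Hölder weights if and only if $\alpha\ge1/p$.*

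*If $\alpha<1/p$, the state can reach the boundary of the safe set in finite time, even with $F$ and $\sigma_{\mathrm p}$ time-invariant and $C^\infty$. For the barrier of [1], the threshold is $1/2$.*

*Proof.* **Sufficiency.** For $p=1$, Lemma 1 with $Z=W$ gives $\dot\Psi\le C\Psi$. For $p>1$ we may assume $\alpha=1/p$.

Suppose that a solution ends at a finite time. For large $j$, let $t_j$ be the first time at which $E=2^j$, and write $X=2^j$. On $[t_{j-1},t_j]$ we have $\rho\le C\sqrt X$ and $\phi\le CX^{1/(1-\alpha)}$. On this interval take
$$Z=W_\tau+\xi,\qquad\tau=X^{-1/(2-2\alpha)}.$$
Then $Z$ is bounded independently of $j$, and $\langle W-Z,\xi\rangle\le|W-W_\tau|^2/4$. By (2), (5) and (6),
$$\dot\Psi\le C\big(\phi\tau^{2\alpha}+\rho\tau^{\alpha-1}+\rho^2\big)\le CX.$$
But $\Psi$ rises by at least $X/2-C\sqrt X$ over the interval. Hence $t_j-t_{j-1}\ge c$ for all large $j$, a contradiction.

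**Necessity.** Let $\alpha<1/p$. We construct smooth, compactly supported functions $b$ and $\omega$ on $\mathbb R$ and use the plant
$$\dot x_1=-x_1-\omega x_2+u+W(t)\,b\,x_3,\qquad\dot x_2=-x_2+\omega x_1,\qquad\dot x_3=-x_3.$$
Here $b$ and $\omega$ are evaluated at $-\log x_3$, and are replaced by zero for $x_3\le0$. Take $u_{\mathrm n}=0$, $\sigma=bx_3$, $V=\|e\|^2$, and
$$x_{\mathrm r}=(0,0,2\exp(-t)),\qquad S_s=\{x_2<x_3\},\qquad\epsilon=\sqrt2\exp(-t).$$
Then $\epsilon$ is the distance from $x_{\mathrm r}$ to the boundary of $S_s$. Assumption 2 holds with $k_1=1$, $\lambda=2$ and $\mu=0$.

For $x=\exp(-t)(\eta,z,1)$, the closed loop reads
$$\dot\eta=-\omega z+b\,(W-\hat W),\qquad\dot z=\omega\eta,\qquad\dot{\hat W}=b\,\phi(r)\,\eta,\qquad r=\tfrac12(1-\eta^2-z^2).$$
Let $B\triangleq\Phi((1-z^2)/2)$. By monotonicity of $\phi$,
$$\tfrac12\phi(\Phi^{-1}(B))\,\eta^2\le\Phi(r)-B\le\tfrac12\phi(r)\,\eta^2.\tag{17}$$

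Stage $j$ will move $(B,E)$ from $(X,2X)$ to $(2X,4X)$, where $X=2^j$. Put
$$\tau\triangleq\phi(\Phi^{-1}(X))^{-1/2},\qquad L\triangleq\sqrt X\,\tau^{1-\alpha}.$$
For $p>1$, $L$ is of order $X^{(p\alpha-1)/(2p-2)}$, which decays geometrically in $j$. For $p=1$ it decays faster.

Begin at a large index $j_0$, with $\eta=0$, $\hat W=\sqrt{2X}$ and $z>0$ determined by $B=X$. We may assume throughout that $z\ge1/2$, $\tau\le1$ and $\tau/L\le X^{-1/2}\le1/24$. While $B=X$ and $E\le4X$, (17) gives $\eta^2/\tau^2+\hat W^2\le6X$, so
$$|\eta|\le3\tau\sqrt X,\qquad|\hat W|\le3\sqrt X,\qquad|\eta\hat W|\le3\tau X.\tag{18}$$

*Raising $E$.* Set $\omega=0$ and use the time $s=\int b\,dt$, with primes for derivatives in $s$. Let $W=k(s)\eta$, where $k$ is the symmetric triangular pulse on $[0,L]$ with area $\vartheta\in[0,2]$. Then $k\le4/L$, $|k'|\le8/L^2$ and $E'=k\phi\eta^2\ge0$. For $J\triangleq E-B-\frac k2\eta\hat W$, (17) gives
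$$J'=\tfrac k2\big(\phi\eta^2+\hat W^2-k\eta\hat W\big)-\tfrac{k'}2\eta\hat W\ge kJ-\tfrac12|k'\eta\hat W|.$$
If $\vartheta=2$ and $E\le4X$ on $[0,L]$, then (18) implies
$$E(L)-X=J(L)\ge\exp(2)\,X\,(1-12\tau/L)>3X,$$
which is a contradiction.

For $\vartheta=0$ we have $E\equiv2X$. The function $E$ is nondecreasing along these solutions and has compact sublevel sets. Continuous dependence on $\vartheta$ therefore provides a value with $E(L)=4X$. For this value, $W$ vanishes at $s=0$ and $s=L$, and (18) gives
$$|W|\le12\tau^\alpha,\qquad|W'|\le C\sqrt X/L=C\tau^{\alpha-1}.\tag{19}$$

Continue with $W=0$, which conserves $E$, until $\Phi(r)\ge2X$. Before that moment $|\eta'|=|\hat W|>2\sqrt X$. By (18), the wait lasts at most $3\tau\le3L$.

*Raising $B$.* Set $b=0$ and $W=0$, and use $\omega$ to rotate $(\eta,z)$ toward $\eta=0$. This fixes $r$ and $\hat W$, and it raises $B$ continuously toward $\Phi(r)\ge2X$. Stop when $B=2X$. The angle needed is at most $2|\eta|\le6L$.

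*Assembly.* Give each of the two phases a time slot of length $j^{-2}$. In its slot, let $b$ or $\omega$ be a rescaled copy of one fixed smooth bump with the required integral, which is at most $6L$ in absolute value. Since $L$ decays at least geometrically, these bumps and all their derivatives tend to zero. Thus $b$ and $\omega$ extend by zero to smooth functions past $T=2\sum_{j\ge j_0}j^{-2}$, and $0\le b\le1$ if $j_0$ is large.

The bounds (19) then hold in the time $t$ as well. Within a stage they give
$$|W(t)-W(t')|\le C\min\{\tau^\alpha,\ \tau^{\alpha-1}|t-t'|\}\le C|t-t'|^\alpha.$$
Since $W$ vanishes at the ends of every stage, its extension by zero is $\alpha$-Hölder on $[0,\infty)$. As $t\to T$ we have $B\to\infty$. Hence $z\to1$ and $x_3-x_2\to0$. ∎

## V. Illustrative Example

Consider the second-order plant and Van der Pol reference model of [1], with $\Lambda=1$ known and the nominal control applied directly. With $R=I$,
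$$A=\begin{bmatrix}0&1\\-4&-3\end{bmatrix},\qquad D=\begin{bmatrix}0\\1\end{bmatrix},\qquad P=\frac1{24}\begin{bmatrix}29&3\\3&5\end{bmatrix}.$$
Replace the uncertainty by a position-dependent force with $\sigma=[\cos x_1,\ \sin x_1]^{\mathrm T}$, and prescribe $e^{\mathrm T}Pe<1/480$. Along a bounded reference trajectory, Assumption 3 holds with $\bar\sigma=1$, and (8) becomes
$$\chi=10w-2.4-\kappa.$$

By Theorem 1, the error bound is respected for every $w$. With the σ-modification $\ell\equiv0.1$, all signals are bounded if $w<0.25$, however fast the weights vary. For $w=0.5$, some solution has a control signal with growth exponent $2.5$, and no choice of $\gamma$ changes this number. With $\ell=0.1\|\hat W\|$, all signals are bounded for every $w$.

## VI. Conclusion

For a Lipschitz regressor and a performance bound that shrinks uniformly more slowly than the nominal rate, barrier-weighted adaptation is safe without projection and without a rate bound. Boundedness is a separate requirement. For uniform data, a monotone leakage coefficient secures it for all uncertainty magnitudes exactly when the coefficient is unbounded. At the limiting shrink rate, the law of [1] without projection is guaranteed to be safe exactly for Hölder exponents of at least $1/2$. We have not determined the growth exponent outside Assumption 3, or whether solutions are bounded when $\chi=0$.
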